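# Sufficient Controllability of Complex Networks: A Short Proof by Low-Rank Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sufficient controllability theorem of Li, Li, Gao, Li and Xiao. The theorem concerns a directed $N$-node network with linear time-invariant dynamics, free edge weights and $1\le M\le N$ controllers, each of which may be connected to any set of nodes. It states that the largest number of structurally controllable nodes is the absolute value of the cost of a minimum-cost flow. The difficult half is the upper bound. We prove it by adding to the system matrix a matrix of rank at most $M$ that makes it invertible on the controllable subspace. One nonzero principal minor of the sum then yields the required flow. The lower bound follows from an explicit choice of weights. No theorem of structural control theory is used.

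**Keywords:** sufficient controllability, minimum-cost flow, controllable subspace, low-rank perturbation

## 1. Introduction

Structural controllability asks what can be said about the control of a linear system from its graph alone. Lin [1] characterized the structurally controllable single-input systems by means of spanning cacti. Liu *et al.* [2] used maximum matchings to find the number of controllers needed for a whole network, and Blackhall and Hill [3] studied the control of part of a network. Li *et al.* [4] posed the *sufficient controllability* problem, in which the number of controlled nodes is prescribed but their identity is not. Their main theorem [4, Theorem 1] says that a minimum-cost flow computes the largest number of nodes that $M$ controllers can control.

The flows in question encode families of $M$ paths and any number of cycles, all vertex-disjoint. The theorem therefore has two halves: the nodes of such a family can be controlled, and no controllable set is larger than the largest family. In [4], the first half is deduced from three quoted controllability criteria. The second half is deduced from one of them, which is only a sufficient condition. Its converse is false (Section 3.3), so this half needs a further argument.

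The closest earlier result supplies one. Hosoe [5] showed that, for a prescribed input pattern, the generic dimension of the controllable subspace is the largest number of accessible state nodes covered by disjoint cycles and paths starting at inputs. Poljak [6] showed how to compute this number by linear programming. Thus the theorem of [4] is correct, but this derivation leaves the upper bound inside Hosoe's theorem. In matrix theory, Gansner and Saks related the path families of an acyclic graph to the Jordan blocks of a generic matrix. The proof presented in [8, Section 6] uses the greatest common divisors of the minors of $zI-A$. Hershkowitz [9] studied this relation for general digraphs.

This paper proves both halves directly. Its contributions are the following.

- The upper bound is obtained from the rank–nullity theorem and one coefficient of a characteristic polynomial. The argument applies to every numerical choice of weights and every real input matrix. It involves no genericity, accessibility, canonical form or duality, and cycles need no separate treatment.
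- The lower bound is checked on one explicit system with a binary input matrix, so the cactus criteria are not needed either.

The ingredients have precedents. Our perturbation is a very weak form of pole assignment [10], in which the controllable eigenvalues only have to be moved away from zero. Reading subgraphs from a closed-loop characteristic polynomial is a familiar technique [11], as is reading a matching from a nonzero minor. Giving different cycles disjoint spectra is also a known device, used recently by Han *et al.* [12, Lemma 3]. We claim no priority for these devices, and offer their combination as a short and complete proof. The results of [5, 6] are quoted as presented in [7], and we have not examined their original proofs.

Section 2 fixes the definitions. Section 3 relates flows to paths and cycles, states the theorem and gives an example. Section 4 concludes, and Appendix A contains the proof.

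## 2. Preliminaries on Network Controllability

### 2.1. Structural Controllability

Let $D(V_{\mathrm A},E_{\mathrm A})$ be a directed network with $V_{\mathrm A}=\{v_1,\dots,v_N\}$. Self-loops are allowed. A *realization* of the network is a real $N\times N$ matrix $A=(a_{ij})$ with $a_{ij}=0$ whenever $(v_j,v_i)\notin E_{\mathrm A}$. The remaining entries are the edge weights. With an $N\times M$ input matrix $B$, the dynamics are

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t). \tag{1}$$

The *controllable subspace* $X$ is the column space of

$$K(A,B)=[B,AB,\dots,A^{N-1}B].$$

By the Cayley–Hamilton theorem,

$$X=\operatorname{im}B+AX. \tag{2}$$

In particular, $X$ is invariant under $A$.

A node set $S$ is *structurally controllable* with input matrix $B$ if, for some realization $A$, the rows of $K(A,B)$ indexed by $S$ are linearly independent. This is the condition $\operatorname{rank}[CB,CAB,\dots,CA^{N-1}B]=|S|$ of [4, Eq. (3)], where $C$ consists of the rows of the identity matrix indexed by $S$.

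**Remark 1.** Every minor of $K(A,B)$ is a polynomial in the edge weights. If it is nonzero for one realization, it is nonzero for almost all of them. The definition is therefore unchanged if we ask for almost all realizations, or for one whose edge weights are all nonzero.

### 2.2. Network Flow

The flow network $D(V',E',b,c,s)$ of [4] has a source $v_s$, a sink $v_t$, and two vertices $v^{\mathrm{in}},v^{\mathrm{out}}$ for each $v\in V_{\mathrm A}$. All its edges have capacity one. They are

a) an *inner edge* $(v^{\mathrm{in}},v^{\mathrm{out}})$ of cost $-1$ for each $v\in V_{\mathrm A}$;

b) an edge $(u^{\mathrm{out}},v^{\mathrm{in}})$ of cost $0$ for each $(u,v)\in E_{\mathrm A}$;

c) edges $(v_s,v^{\mathrm{in}})$ and $(v^{\mathrm{out}},v_t)$ of cost $0$ for each $v\in V_{\mathrm A}$.

These are the costs used in Fig. 1, Algorithm 1 and Appendix A of [4]. A *feasible flow* is a map $f:E'\to\{0,1\}$ whose net outflow is $M$ at $v_s$, $-M$ at $v_t$ and zero elsewhere. Its cost is $\sum_{e\in E'}f(e)c(e)$.

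## 3. Sufficient Controllability of Directed Networks

### 3.1. Problem Formulation

Let $T^*(M)$ be the largest size of a node set that is structurally controllable with some $B\in\{0,1\}^{N\times M}$. The sufficient controllability problem asks for the least $M$ for which $T^*(M)$ reaches a given threshold, so it is enough to compute $T^*(M)$. We assume $1\le M\le N$ throughout. The first inequality is assumed in [4], and without the second there is no feasible flow.

### 3.2. Converting Flows into Paths and Cycles

An *$M$-cover* is a pair $(S,F)$ with $S\subseteq V_{\mathrm A}$ and $F\subseteq E_{\mathrm A}\cap(S\times S)$, such that the edges of $F$ have distinct heads and distinct tails, and

$$|F|=|S|-M. \tag{3}$$

Each component of $(S,F)$ is a cycle or a path, where a single node counts as a path. A cycle has as many nodes as edges, and a path has one node more. Hence (3) says that there are exactly $M$ paths.

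Feasible flows and $M$-covers are the same objects. Given a feasible flow $f$, put

$$S=\{v: f(v^{\mathrm{in}},v^{\mathrm{out}})=1\},\qquad F=\{(u,v)\in E_{\mathrm A}: f(u^{\mathrm{out}},v^{\mathrm{in}})=1\}.$$

The inner edge of $v$ is the only edge leaving $v^{\mathrm{in}}$ and the only edge entering $v^{\mathrm{out}}$. By conservation, one unit enters $v^{\mathrm{in}}$ and one unit leaves $v^{\mathrm{out}}$ if $v\in S$, and none does otherwise. So the edges of $F$ lie within $S$ and have distinct heads and distinct tails. The source feeds exactly the $|S|-|F|$ nodes of $S$ that are not heads, which gives (3).

Conversely, an $M$-cover gives a feasible flow: send one unit from $v_s$ to $v_t$ along each path, and one unit around each cycle. In both directions the cost is $-|S|$. A minimum-cost flow $f^*$ therefore satisfies

$$\Big|\sum_{e\in E'}f^*(e)c(e)\Big|=\max\{|S|:(S,F)\text{ is an }M\text{-cover}\}. \tag{4}$$

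**Theorem 1** (Li *et al.* [4])**.** *Let $D(V_{\mathrm A},E_{\mathrm A})$ be a directed network with $N$ nodes, let $1\le M\le N$, and let $f^*$ be a minimum-cost flow in $D(V',E',b,c,s)$. Then*

$$T^*(M)=\Big|\sum_{e\in E'}f^*(e)c(e)\Big|.$$

*Proof.* See Appendix A, which also proves the following corollary. ∎

**Corollary 1** (Li *et al.* [4])**.** *Under the same assumptions, $R=\{v:f^*(v^{\mathrm{in}},v^{\mathrm{out}})=1\}$ is a largest node set that is structurally controllable with $M$ controllers.*

**Remark 2.** The proof covers two variants of the definition. First, $T^*(M)$ is unchanged if $B$ may be any real matrix, because the upper bound is proved for real $B$. Second, it is unchanged if the subnetwork induced on $S$ must be structurally controllable as a system on its own. Extending matrices by zeros shows that this requirement implies ours. The matrices built for the lower bound vanish outside $S$, so they satisfy it.

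### 3.3. An Example

Consider four nodes with edges $(v_1,v_2)$, $(v_1,v_3)$ and $(v_3,v_4)$. Write $\mathbf e_i$ for the unit vector of $v_i$, and take $M=1$ and $B=\mathbf e_1$. Then

$$AB=a_{21}\mathbf e_2+a_{31}\mathbf e_3,\qquad A^2B=a_{43}a_{31}\mathbf e_4,\qquad A^3B=0.$$

The set $\{v_1,v_2,v_4\}$ is structurally controllable. However, it lies in no $1$-cover, since neither $v_2$ nor $v_4$ has an outgoing edge. The upper bound thus cannot be proved by covering the given controllable set. One must find a possibly different set that is at least as large.

The perturbation in Appendix A finds such a set. With unit weights, $X$ has the basis $\mathbf e_1,\ \mathbf e_2+\mathbf e_3,\ \mathbf e_4$. The matrix $A$ sends each of the first two vectors to the next and annihilates the last. For the rank-one matrix $P=\mathbf e_1\mathbf e_4^{\mathrm T}$, the sum $A+P$ permutes the three vectors cyclically. Its only nonzero principal minor of order three is indexed by $\{v_1,v_3,v_4\}$, and these nodes form a path.

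## 4. Conclusion

We proved the minimum-cost flow formula of [4] for all directed networks with linear dynamics, free edge weights and $1\le M\le N$ freely connected controllers. Only elementary algebra was used. The upper bound rests on a single property of the controllable subspace: the system matrix maps it into itself and loses at most $M$ dimensions. We did not treat prescribed input patterns, which are the subject of Hosoe's theorem.

## Appendix A. Proof of Theorem 1

By (4), we must show that $T^*(M)$ is the largest number of nodes in an $M$-cover. We prove the lower bound first and the upper bound second.

**Step 1. The node set of every $M$-cover $(S,F)$ is structurally controllable with some $B\in\{0,1\}^{N\times M}$.**

Number the paths $1,\dots,M$ and the cycles $1,\dots,q$, where $q\ge0$. Define $A$ by giving weight $1$ to the path edges, weight $j$ to the edges of cycle $j$, and weight $0$ to all other edges.

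Let $\mathbf w_0$ be the unit vector of the first node of path $1$, and let $n_0$ be the number of nodes on that path. For $1\le j\le q$, let $\mathbf w_j$ be the unit vector of one node of cycle $j$, and let $n_j$ be the length of that cycle. The first column of $B$ is

$$\mathbf b_1=\mathbf w_0+\mathbf w_1+\dots+\mathbf w_q.$$

For $2\le m\le M$, column $m$ is the unit vector of the first node of path $m$.

For $0\le j\le q$, the polynomial $p_j(z)=z^{n_j}-j^{n_j}$ satisfies $p_j(A)\mathbf w_j=0$. All its roots have modulus $j$, so $p_0,\dots,p_q$ are pairwise coprime. By the Chinese remainder theorem, there is a real polynomial $g_j$ congruent to $1$ modulo $p_j$ and to $0$ modulo every other $p_i$. Hence

$$\mathbf w_j=g_j(A)\mathbf b_1\in X.$$

So $X$ contains the unit vectors of the first node of every path and of one node of every cycle. Along each edge of $F$, the matrix $A$ sends the unit vector of the tail to a nonzero multiple of that of the head. Since $AX\subseteq X$, the space $X$ contains the unit vector of every node of $S$. The rows of $K(A,B)$ indexed by $S$ therefore have rank $|S|$.

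**Step 2. For every realization $A$ and every real $N\times M$ matrix $B$, some $M$-cover has at least $r=\operatorname{rank}K(A,B)=\dim X$ nodes.**

If $r\le M$, take any $M$ nodes and no edges. Suppose that $r>M$.

By (2), $AX$ is a subspace of $X$ of codimension $d\le M$. By rank–nullity, $Z=X\cap\ker A$ has dimension $d$. Choose complements $Y$ and $W$ with

$$X=Y\oplus Z=AX\oplus W,$$

so that $\dim W=d$. Let $P$ map $Z$ isomorphically onto $W$ and vanish on a complement of $Z$ in $\mathbb R^N$ that contains $Y$. Then $(A+P)Y=AX$ and $(A+P)Z=W$. Thus

$$(A+P)X=X,\qquad \operatorname{rank}P\le M.$$

Let $k$ be the number of nonzero complex eigenvalues of $A+P$, counted with algebraic multiplicity. Since $A+P$ is invertible on the invariant subspace $X$, we have $k\ge r$. Up to sign, the coefficient of $z^{N-k}$ in $\det(zI-A-P)$ is the product of these $k$ eigenvalues, so it is nonzero. Up to sign, it is also the sum of the principal minors of $A+P$ of order $k$. Hence there is a set $S$ of $k$ nodes whose principal submatrix $A_S+P_S$ is nonsingular. It follows that

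$$\operatorname{rank}A_S\ \ge\ k-\operatorname{rank}P_S\ \ge\ k-M.$$

So $A_S$ has a nonzero minor of order $k-M$. A nonzero term in the expansion of this minor selects $k-M$ nonzero entries $a_{ij}$ in distinct rows and distinct columns. The corresponding edges $(v_j,v_i)$ lie within $S$ and have distinct heads and distinct tails. Together with $S$, they form an $M$-cover with $k\ge r$ nodes. This completes Step 2.

A set of linearly independent rows of $K(A,B)$ has at most $r$ elements. By Step 2, $T^*(M)$ is therefore at most the maximum in (4). Step 1, applied to the $M$-cover of $f^*$, shows that the set $R$ is structurally controllable and attains this maximum. This proves Theorem 1 and Corollary 1. ∎
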